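# Nonnegative Bottleneck Problems with Any Number of Periods: Small Backward Error in Strongly Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

Levinson [1], following Tyndall [2], establishes existence and duality for Bellman's bottleneck problem [3] with variable coefficients. He reaches the duality theorem through a block triangular finite program, whose solutions he bounds by a quantity exponential in the horizon. The subject of this paper is the cost of solving such problems when the data are nonnegative.

It will be shown that a strictly block triangular program can be solved, up to a small relative error in each constraint, in a nearly linear number of arithmetic operations. The bound involves only the number of nonzero coefficients, the dimensions, and the tolerance. It does not depend, even logarithmically, on the magnitudes of the coefficients or of the solution. This is the meaning of "strongly" in the title. Under Levinson's condition on the entries of $B$, the error is then removed by an explicit formula. For the continuous problem with logarithmically Lipschitz data there results an approximation scheme whose cost is polynomial in the exponent of Gronwall's lemma.

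Inequalities between arrays are meant entry by entry. A scalar which is added to or compared with a vector acts on each entry. A prime on a matrix denotes the transpose, and $u_+=\max(u,0)$. An *operation* is an exact addition, subtraction, multiplication, division or comparison. Rounding errors are not considered.

Let $B,K\geqslant0$ be $n\times m$ matrices, and let $\gamma,\alpha\geqslant0$ be vectors. The finite Primal Problem is to maximize $\alpha\cdot z$ subject to

$$Bz\leqslant\gamma+Kz,\qquad z\geqslant0. \tag{1.1}$$

Its Dual Problem is to minimize $\gamma\cdot w$ subject to

$$B'w\geqslant\alpha+K'w,\qquad w\geqslant0. \tag{1.2}$$

Rows will be called *goods* and columns *activities*. Activity $j$ *consumes* good $i$ if $b_{ij}>0$, and then an arc is drawn from $i$ to $j$. It *produces* $i$ if $k_{ij}>0$, and then an arc is drawn from $j$ to $i$. The problem is called *triangular* if this graph has no directed cycle and no column of $B$ vanishes. The model is the program with $h$ periods

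$$B_{(k)}z_{(k)}\leqslant\gamma_{(k)}+\sum_{l<k}K_{(k,l)}z_{(l)},\qquad 1\leqslant k\leqslant h, \tag{1.3}$$

which is (4.2) of [1] without the diagonal terms on the right. Let $N$ be $m+n$ plus the number of nonzero entries of $B$ and $K$. The matrices are given by lists of these entries.

THEOREM 1. *Let $B,K,\gamma,\alpha\geqslant0$, let (1.1) be triangular, and let $0<\epsilon\leqslant1$. Then a deterministic algorithm finds $z\geqslant0$ and $w\geqslant0$ such that*

$$Bz\leqslant(1+\epsilon)(\gamma+Kz),\qquad B'w\geqslant\alpha+K'w,\qquad \gamma\cdot w\leqslant\alpha\cdot z, \tag{1.4}$$

*in $O\big(N\epsilon^{-2}\log^3(N/\epsilon)\big)$ operations. The implied constant is absolute.*

Thus $z$ earns at least the optimal value, and $w$ proves that it does. The error in the constraints can compound from period to period, so that $z$ may earn considerably more. Exact feasibility can always be had at a cost polynomial in the number of periods.

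COROLLARY. *Under the hypothesis of Theorem 1, let no directed path contain more than $h$ activities. Then $z$ and $w$ satisfying (1.1), (1.2) and $\gamma\cdot w\leqslant e^{\epsilon}\alpha\cdot z$ can be found in $O\big(Nh^2\epsilon^{-2}\log^3(N/\epsilon)\big)$ operations.*

The case $h=1$ is the packing problem. For it, bounds independent of the coefficients go back to Luby and Nisan [4]. Nearly linear bounds are given in [5], and with $\epsilon^{-1}$ in place of $\epsilon^{-2}$ in [6] and [7]. The closest earlier result is that of Young [8], who solves mixed packing and covering problems in $O(N\epsilon^{-2}\log N)$ operations and treats facility location separately. A mixed problem is a case of $h=2$, the second period having one activity which consumes the required bundle. Theorem 1 extends Young's bound, apart from logarithmic factors, to any number of periods.

Interior point methods reach much higher accuracy, and are nearly linear when the treewidth is small [9]. But (1.3) can have large treewidth, and the bounds for these methods contain the logarithm of the size of the feasible set. That logarithm can be of order $N$, as is shown by $z_1\leqslant1$, $z_{k+1}\leqslant2z_k$. Avoiding it is the main point of the proof below. The error in (1.4) is a componentwise backward error in the sense of Oettli and Prager [10]. Bounds free of condition numbers for the normwise backward error of linear equations are studied in [11].

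The continuous problem of [1] is to maximize

$$J(z)=\int_0^T\alpha(t)\cdot z(t)\,dt$$

over the bounded measurable $z(t)\geqslant0$ for which

$$B(t)z(t)\leqslant\gamma(t)+(\mathcal Kz)(t),\qquad (\mathcal Kz)(t)=\int_0^tK(t,s)z(s)\,ds, \tag{1.5}$$

on $[0,T]$. Such $z$ are called feasible, and the supremum of $J$ over them is denoted by $V$. In Theorems 2 and 3, $B,K,\gamma,\alpha$ are nonnegative, bounded and measurable. Conditions (1.7) and (1.8) of [1] are also assumed: for some $\delta>0$,

$$\text{no column of }B(t)\text{ vanishes, and every nonzero }b_{ij}(t)\text{ is at least }\delta. \tag{1.6}$$

Let $c>0$ bound the row sums and the column sums of $K(t,s)$. Let $c_1>0$ and $c_2>0$ bound the sums of the entries of $\gamma(t)$ and $\alpha(t)$, respectively. Put

$$\kappa=\frac{cT}{\delta},\qquad \zeta(t)=\frac{8c_1}{\delta}e^{8ct/\delta},\qquad M=\frac{8c_1c_2T}{\delta}e^{8\kappa}.$$

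THEOREM 2. *Let the data be as above, let $0<\epsilon\leqslant1$ and $\mu\geqslant0$, and let the bounded measurable $z(t)\geqslant0$ satisfy*

$$Bz\leqslant e^{\epsilon}(\gamma+\mu c_1+\mathcal Kz). \tag{1.7}$$

*Then the vector with entries*

$$\tilde z_j(t)=\zeta(t)\left(\frac{z_j(t)}{\zeta(t)}-\mu\right)_+^{1+\epsilon} \tag{1.8}$$

*is feasible for (1.5), and*

$$\frac{J(\tilde z)}{M}\geqslant\left(\frac{J(z)}{M}-\mu\right)_+^{1+\epsilon}. \tag{1.9}$$

REMARK. Let $[0,T]$ be divided into finitely many intervals on which $B,\gamma,\alpha$ are constant. Let $K$ be constant on each product of two intervals, and zero when the two coincide. Integrating (1.5) over each interval gives a program (1.3) with the same objective. Conversely a solution of that program gives a step function. Hence, if $V>0$, Theorems 1 and 2 give an exactly feasible $\tilde z$ with

$$\log\frac{V}{J(\tilde z)}\leqslant\epsilon\log\frac MV$$

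at the cost stated in Theorem 1, however long the horizon.

The data will be called *logarithmically Lipschitz* with constant $L$ if every entry $f$ of $B,\gamma,\alpha$ and every entry $k$ of $K$ satisfy

$$f(t_1)\leqslant e^{L|t_1-t_2|}f(t_2),\qquad k(t_1,s_1)\leqslant e^{L\max(|t_1-t_2|,\,|s_1-s_2|)}k(t_2,s_2). \tag{1.10}$$

This holds for some $L$ if each entry either vanishes identically or is positive and Lipschitz. Let $N_0$ be $m+n$ plus the number of entries of $B$ and $K$ which do not vanish identically.

THEOREM 3. *Let the data be nonnegative and satisfy (1.6) and (1.10). Let $0<\epsilon\leqslant1$ and $H\geqslant\kappa+2$. Then a feasible $\tilde z$ can be computed such that*

$$J(\tilde z)\geqslant(1-\epsilon)V\qquad\text{provided}\qquad V\geqslant e^{-H}M. \tag{1.11}$$

*It is obtained by a formula of the form (1.8) from a step function on*

$$q=O\big((1+LT)\,H^2\,(H+\log(1/\epsilon))\,\epsilon^{-2}\big)$$

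*equal intervals. The number of operations and of evaluations of entries of the data is $O\big(N_0q^2H^2\epsilon^{-2}\log^3(N_0q)\big)$.*

If $V_0>0$ is any lower bound for $V$, the proviso is met by

$$H=8\kappa+2+\Big(\log\frac{8c_1c_2T}{\delta V_0}\Big)_+ .$$

The cost is then nearly linear in $N_0$ and polynomial in $\kappa$. Error estimates for discretization which rest on the bounds of [1], as in [12], contain instead a factor exponential in $\kappa$. Polynomial approximation schemes for separated continuous programs of network type are given in [13]. No claim is made that the powers in Theorem 3 are best possible.

## 2. PRIMAL PROBLEM

In this section and the next, $B,K\geqslant0$ are $n\times m$ matrices, $m\geqslant2$, with columns $B_j$, $K_j$ and with the following properties.

(i) Every good has a producer, and each of its producers has a smaller index than each of its consumers.

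(ii) $B_1=0$, $B_j\neq0$ for $j>1$, and $K_m=0$.

(iii) At most four arcs meet at any good or activity.

The problem is to make $z_m/z_1$ large subject to $Bz\leqslant Kz$. Activity 1 may be thought of as buying the endowment, and activity $m$ as selling the final product. The reduction to this form is made in Section 4.

The method prices each good at the reciprocal of its stock and runs any activity which shows a profit. Steps of this kind resemble the row action methods for the $\log x$ entropy [14] and the local balancing of flows in [15]. The gradual raising of the selling price is as in [8]. By themselves such steps give a count proportional to the logarithm of the growth of the stocks. To avoid this, the activities are admitted in order, and each is charged a small fee determined by the prices at its admission. The fees keep the later growth of every stock polynomial. It will be seen in Section 3 that together they change the value very little.

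Let $0<\eta\leqslant1/10$, $\theta=1+3\eta$ and $\nu=m+n$. The process keeps levels $z_j$, fees $f_j$ and a selling price $\pi$, all initially zero. The vector of *stocks* is

$$x=\theta Kz-Bz.$$

A good becomes *open* as soon as the admission of its last producer is complete. Its price is $p_i=1/x_i$ if it is open and $p_i=0$ if it is not. The cost and revenue of an admitted activity are

$$C_j=f_j+B_j\cdot p,\qquad R_j=K_j\cdot p\quad(j<m),\qquad R_m=\pi.$$

The activity is *profitable* if $R_j>C_j$.

First admit activity 1, with $f_1=1$ and $z_1=\eta^2/m$. Then, as long as

$$\theta\pi z_m<f\cdot z, \tag{2.1}$$

perform the first of the following steps which is possible.

(a) Choose a profitable admitted activity $j$ and increase $z_j$ by $\eta/R_j$.

(b) Admit the next activity $j$. With $a_j=B_j\cdot p$ computed at the current prices, put

$$f_j=\frac{\eta a_j}{m},\qquad z_j=\frac{\eta}{a_j}. \tag{2.2}$$

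If $j=m$, also put $\pi=a_m$.

(c) Multiply $\pi$ by $1+\eta$.

By (i), when a good opens all its producers have positive levels and none of its consumers has been admitted. Its stock at that moment, denoted by $x_i^0$, is therefore positive. A step (a) or (b) consumes only open goods and removes at most the fraction $\eta$ of any stock. Hence open goods always have positive stocks, and by (ii) $a_j>0$. The process is thus well defined.

LEMMA 2.1. *The process stops after $O\big(\nu\eta^{-2}\log(\nu/\eta)\big)$ operations. At the end all $z_j$ are positive and*

$$Bz\leqslant\theta Kz,\qquad z_1\leqslant\theta\pi z_m. \tag{2.3}$$

PROOF. Let

$$\Phi=\sum_{i\ \mathrm{open}}\log\frac{x_i}{x_i^0}+\theta\pi z_m-f\cdot z .$$

Consider a step (a). By (i) no good is both consumed and produced by $j$. The stock of each good consumed is multiplied by $1-v_i$, and $f\cdot z$ increases by $\varphi$, where

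$$v_i=\frac{\eta b_{ij}p_i}{R_j},\qquad \varphi=\frac{\eta f_j}{R_j},\qquad \varphi+\sum v_i=\frac{\eta C_j}{R_j}\leqslant\eta .$$

Since $\log(1-v)\geqslant-v-v^2$ for $0\leqslant v\leqslant\frac12$, these changes lower $\Phi$ by at most $\eta+\eta^2$.

If $j<m$, the stock of each open good produced is multiplied by $1+u_i$, where $u_i=\theta\eta k_{ij}p_i/R_j$ and $\sum u_i=\theta\eta$. Since $\log(1+u)\geqslant u-u^2/2$ and $\theta^2\leqslant2$, this raises $\Phi$ by at least $\theta\eta-\eta^2$. If $j=m$, the term $\theta\pi z_m$ increases by $\theta\eta$. In either case the net increase of $\Phi$ is at least

$$\theta\eta-\eta-2\eta^2=\eta^2 .$$

In the same way an admission lowers $\Phi$ by at most $\eta+\eta^2+\eta^2/m\leqslant1$. The opening of a good leaves $\Phi$ unchanged, and a step (c) increases it. Hence, when $\tau$ steps (a) have been made,

$$\Phi\geqslant\eta^2\tau-m. \tag{2.4}$$

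For an upper bound let $z_j^0$ be the level given to activity $j$ on admission. Then $f_jz_j^0=\eta^2/m$ for every admitted $j$. Each step (a) adds at most $\eta$ to $f\cdot z$, so that

$$f\cdot z\leqslant\tau+1. \tag{2.5}$$

Therefore every admitted activity satisfies

$$z_j\leqslant\frac{\tau+1}{f_j}=Gz_j^0,\qquad G=\frac{(\tau+1)m}{\eta^2}.$$

Levels never decrease, and a good is not consumed before it opens. Hence for every open good

$$x_i\leqslant\theta\sum_jk_{ij}z_j\leqslant G\,\theta\sum_jk_{ij}z_j^0\leqslant Gx_i^0 .$$

As long as (2.1) holds it follows that $\Phi\leqslant n\log G$.

Put $X=\eta^2(\tau+1)/\nu$. The last inequality and (2.4) give

$$X\leqslant1+\log X+\log(\nu^2/\eta^4).$$

Since $\log X\leqslant X/2$,

$$\tau+1\leqslant\nu\eta^{-2}\big(2+8\log(\nu/\eta)\big). \tag{2.6}$$

Steps (c) occur only after activity $m$ is admitted, and then $z_m\geqslant\eta/a_m$. While (2.1) holds, (2.5) gives $\pi/a_m\leqslant(\tau+1)/\eta$. By (2.6) there are thus $O\big(\eta^{-1}\log(\nu/\eta)\big)$ steps (c). There are at most $m-1$ steps (b).

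By (iii) a step changes at most four prices of goods, and each of these affects at most four activities. A list of the profitable activities can therefore be kept with a bounded number of operations per step. This proves the count.

Since $f\cdot z>0$, (2.1) can fail only after activity $m$ is admitted. All goods are then open, which gives the first part of (2.3). The second part follows from $z_1\leqslant f\cdot z$, and the lemma is proved.

## 3. DUAL PROBLEM

For a vector $w$ of prices let

$$g_j(w)=(K_j-B_j)\cdot w.$$

The prices of Section 2 make activities unprofitable only when the fees are counted. The fees will now be removed by adding small multiples of earlier prices.

LEMMA 3.1. *Let $z$ be the final vector of Section 2. Within the bound of Lemma 2.1 one can compute $w\geqslant0$ such that*

$$g_1(w)\leqslant e^{5\eta}\frac{z_m}{z_1},\qquad g_j(w)\leqslant0\quad(1<j<m),\qquad g_m(w)\leqslant-1. \tag{3.1}$$

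PROOF. For $2\leqslant l\leqslant m$ let $p^{(l)}$ be the price vector just before activity $l$ is admitted. At that moment no earlier activity is profitable, and no good produced by an activity $j\geqslant l$ is open. Hence

$$g_j(p^{(l)})\leqslant f_j\quad(j<l),\qquad g_l(p^{(l)})=-a_l,\qquad g_j(p^{(l)})\leqslant0\quad(j>l). \tag{3.2}$$

Let $p^*$ and $\pi^*$ be the prices just before the last step (c). If there is no such step, let $p^*=p^{(m)}$ and $\pi^*=a_m$. In both cases the final $\pi$ is at most $(1+\eta)\pi^*$, and

$$g_j(p^*)\leqslant f_j\quad(j<m),\qquad g_m(p^*)\leqslant f_m-\pi^*. \tag{3.3}$$

Let $\beta=1+\eta/m$ and

$$y=p^*+\frac\eta m\sum_{l=2}^m\beta^{m-l}p^{(l)}.$$

The weights satisfy

$$1+\frac\eta m\sum_{l=j+1}^m\beta^{m-l}=\beta^{m-j},\qquad 1\leqslant j\leqslant m. \tag{3.4}$$

By (3.2), (3.3), (3.4) and (2.2),

$$g_j(y)\leqslant\beta^{m-j}f_j-\frac\eta m\beta^{m-j}a_j=0,\qquad 1<j<m.$$

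The same computation gives $g_m(y)\leqslant-\pi^*$. For the first activity it gives $g_1(y)\leqslant\beta^{m-1}f_1\leqslant e^\eta$.

Take $w=y/\pi^*$. By (2.3),

$$\frac1{\pi^*}\leqslant\theta(1+\eta)\frac{z_m}{z_1}\leqslant e^{4\eta}\frac{z_m}{z_1},$$

and (3.1) follows.

It remains to compute $y$ without writing out all the $p^{(l)}$. During the process record, for each good, every change of its price, with the number of the step and the number of activities then admitted. These lists have total length at most a constant times the number of steps. They determine $p^*$. For each $i$ they also divide the range of $l$ into intervals on which $p_i^{(l)}$ is constant. By (3.4) the sum of the weights over such an interval is a difference of two powers of $\beta$, and these powers can be tabulated in $m$ operations. This completes the proof.

## 4. PROOF OF THEOREM 1

The goods and activities can be ordered in $O(N)$ operations so that all arcs point forward. Proceeding in this order, call a good *available* if $\gamma_i>0$ or if an available activity produces it. Call an activity available if all the goods which it consumes are available.

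It is enough to treat the problem formed by the available goods and activities. Indeed, given a solution of (1.4) for it, put $z_j=0$ for the other activities. Price the other goods in backward order by

$$w_i=\max_{j:\ b_{ij}>0}\frac{\alpha_j+(K'w)_j}{b_{ij}},$$

an empty maximum being zero. Every unavailable activity consumes an unavailable good, so its dual constraint now holds. Unavailable goods have $\gamma_i=0$ and are neither consumed nor produced by available activities. Hence all of (1.4) holds, and the extension takes $O(N)$ operations.

Assume then that everything is available. If $\alpha=0$, take $z=0$ and $w=0$. Otherwise adjoin three vertices. The first is an activity, the *source*, which consumes nothing and produces the vector $\gamma$. The second is a good which each old activity $j$ produces at rate $\alpha_j$. The third is an activity, the *sale*, which consumes one unit of this good and produces nothing. Call the result the enlarged problem. With the source first and the sale last, it has properties (i) and (ii).

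To obtain (iii) let $D=\lceil\log_2N\rceil$. For every vertex $v$ with incoming arcs, form a binary tree rooted at $v$, of depth at most $D$, with one leaf for each incoming arc and with edges directed toward $v$. If there is just one such arc the tree is $v$ itself. Form a similar tree, directed away from $v$, for the outgoing arcs. The vertices of the two trees are called copies of $v$, and are goods or activities according as $v$ is. Subdivide every tree edge by a vertex of the other kind, and give both resulting arcs the coefficient 1. An old arc from $u$ to $v$ keeps its coefficient, but now runs from its leaf in the outgoing tree of $u$ to its leaf in the incoming tree of $v$.

The new graph is acyclic, has $O(N)$ vertices, and can be numbered so that (i), (ii) and (iii) hold. Apply Lemmas 2.1 and 3.1 to it with

$$\eta=\frac{\epsilon}{70D}.$$

This takes $O\big(N\epsilon^{-2}\log^3(N/\epsilon)\big)$ operations. Scale the levels so that the source has level 1, and let $Z$ be the level of the sale. Give each vertex of the enlarged problem the level or price of its root.

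By (2.3) the consumption of each good of the new graph is at most $\theta$ times its production. Apply this to the goods which subdivide the trees of an activity $j$. The incoming leaves of $j$ then have levels at least $\theta^{-D}z_j$, and its outgoing leaves have levels at most $\theta^Dz_j$. Apply it next to the copies of a good $i$. The total consumption at the outgoing leaves of $i$ is then at most $\theta^{2D+1}$ times the total production at its incoming leaves. With $\Theta=\theta^{4D+1}$ these facts give, in terms of the original data,

$$Bz\leqslant\Theta(\gamma+Kz),\qquad Z\leqslant\Theta\,\alpha\cdot z. \tag{4.1}$$

Now apply (3.1) to the activities which subdivide the trees of a good $i$. The incoming leaves of $i$ have prices at least $w_i$, and its outgoing leaves have prices at most $w_i$. Add the quantities $g$ for all copies of an activity $j$. The subdividing goods cancel, and so the sum is at least the value of $g_j(w)$ in the enlarged problem. Every copy other than the root contributes at most zero. Hence (3.1) holds also in the enlarged problem. For the sale it says that the adjoined good has price at least 1. Since $\alpha\geqslant0$, it follows that

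$$B'w\geqslant\alpha+K'w,\qquad \gamma\cdot w\leqslant e^{5\eta}Z\leqslant e^{5\eta}\Theta\,\alpha\cdot z. \tag{4.2}$$

Finally multiply $z$ by $\max(1,\gamma\cdot w/\alpha\cdot z)$. Then $\gamma\cdot w\leqslant\alpha\cdot z$. By (4.2) the first inequality of (4.1) remains true with $\Theta$ replaced by

$$e^{5\eta}\Theta^2\leqslant e^{(24D+11)\eta}\leqslant e^{\epsilon/2}\leqslant1+\epsilon .$$

This proves Theorem 1.

PROOF OF COROLLARY. Use Theorem 1 with $\epsilon/h$ in place of $\epsilon$, where it can be assumed that $h\leqslant N$. Let $\rho=1+\epsilon/h$, and let $l_j$ be the largest number of activities on a path ending at $j$. Put $\tilde z_j=\rho^{-l_j}z_j$. For a good $i$ let $l$ be the largest $l_j$ among its producers, or zero if there are none. Its consumers have $l_j\geqslant l+1$, and so

$$(B\tilde z)_i\leqslant\rho^{-l-1}(Bz)_i\leqslant\rho^{-l}(\gamma+Kz)_i\leqslant(\gamma+K\tilde z)_i .$$

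Also $\gamma\cdot w\leqslant\alpha\cdot z\leqslant\rho^h\alpha\cdot\tilde z\leqslant e^\epsilon\alpha\cdot\tilde z$, which proves the corollary.

REMARK. In [1] the vector $\alpha=\alpha^+-\alpha^-$ may have entries of both signs. A proposed value $v>0$ can then be tested at the cost stated in Theorem 1. Adjoin a good, money, and let one unit of it be the only endowment. Adjoin an activity, with level $z_0$, which turns $v$ units of money into $\gamma$. Let activity $j$ also consume $\alpha_j^-$ units of money, and apply Theorem 1 with objective $\alpha^+$.

If the price of money is at most 1, the other prices satisfy (1.2) and $\gamma\cdot w\leqslant v$. Otherwise $\alpha^+\cdot z>1$ and $vz_0+\alpha^-\cdot z\leqslant1+\epsilon$. Here $z_0>0$, since triangularity would otherwise force $z=0$. Hence $z/z_0$ satisfies the first inequality of (1.4) and earns at least $v$ for the objective $(1+\epsilon)\alpha^+-\alpha^-$.

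## 5. PROOF OF THEOREM 2

The function $\zeta$ satisfies

$$\delta\zeta(t)=8\Big(c_1+c\int_0^t\zeta(s)\,ds\Big),\qquad \int_0^T\zeta(t)\sum_j\alpha_j(t)\,dt\leqslant M. \tag{5.1}$$

The term $\mu c_1$ is removed first, by a primal counterpart of Lemma 3.1 of [1].

LEMMA 5.1. *The vector with entries $y_j=(z_j-\mu\zeta)_+$ satisfies*

$$By\leqslant e^\epsilon(\gamma+\mathcal Ky),\qquad J(y)\geqslant J(z)-\mu M. \tag{5.2}$$

PROOF OF LEMMA. The second inequality follows from $y\geqslant z-\mu\zeta$ and (5.1). For the first, fix $i$ and $t$. If $(By)_i=0$ there is nothing to prove. Otherwise some $j$ has $b_{ij}>0$ and $y_j=z_j-\mu\zeta$. By (1.6), and since $y\leqslant z$,

$$(By)_i\leqslant(Bz)_i-\delta\mu\zeta .$$

By (1.7) and $z\leqslant y+\mu\zeta$,

$$(Bz)_i\leqslant e^\epsilon(\gamma+\mathcal Ky)_i+e^\epsilon\mu\Big(c_1+c\int_0^t\zeta(s)\,ds\Big).$$

By (5.1) the last term is at most $\delta\mu\zeta$, which proves the lemma.

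The factor $e^\epsilon$ is removed by Hölder's inequality, used much as in Kingman's convexity theorem for positive matrices [16]. By (1.8), $\tilde z_j=y_j^{1+\epsilon}\zeta^{-\epsilon}$, or

$$y_j=\tilde z_j^{\,1/(1+\epsilon)}\,\zeta^{\,\epsilon/(1+\epsilon)}. \tag{5.3}$$

Fix $i$ and $t$. Regard $(\gamma+\mathcal Ky)_i(t)$ as an integral over the pairs $(j,s)$, $s\leqslant t$, with measure $k_{ij}(t,s)\,ds$, together with one more point of mass $\gamma_i(t)$. At that point all three functions in (5.3) are taken to be 1. Hölder's inequality and (5.1) give

$$(\gamma+\mathcal Ky)_i^{1+\epsilon}\leqslant(\gamma+\mathcal K\tilde z)_i\,\Big(\frac{\delta\zeta(t)}8\Big)^{\epsilon}. \tag{5.4}$$

On the other hand (1.6) shows that $y_j\leqslant(By)_i/\delta$ whenever $b_{ij}>0$. Hence

$$(B\tilde z)_i=\sum_jb_{ij}y_j\Big(\frac{y_j}{\zeta}\Big)^\epsilon\leqslant(By)_i^{1+\epsilon}(\delta\zeta)^{-\epsilon}.$$

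With (5.2) and (5.4) this gives

$$(B\tilde z)_i\leqslant\Big(\frac{e^{1+\epsilon}}8\Big)^{\epsilon}(\gamma+\mathcal K\tilde z)_i .$$

Since $e^2<8$, $\tilde z$ is feasible.

Hölder's inequality for the measure $\alpha_j(t)\,dt$, with (5.3) and (5.1), gives $J(y)^{1+\epsilon}\leqslant J(\tilde z)M^\epsilon$. Together with (5.2) this proves (1.9) and the theorem.

REMARK. A loss of order $\epsilon\kappa$ in $\log J$ cannot be avoided. If $m=n=1$ and all data equal 1, then $V=e^T-1$. But (1.7) with $\mu=0$ allows $J(z)=\exp(e^\epsilon T)-1\geqslant e^{\epsilon T}V$.

Nor is it enough to assume, in place of (1.6), that each column of $B$ has one entry at least $\delta$. Let $T=1$, and maximize $\int_0^1u\,dt$ subject to

$$z_1\leqslant1,\qquad z_{j+1}\leqslant\int_0^tz_j\,ds\quad(j<h),\qquad u\leqslant2,\qquad \frac{t^h}{h!}\,u\leqslant\int_0^tz_h\,ds .$$

Here $V=1$, every column of $B$ has an entry 1, and with $\delta=1$ the number $M$ does not depend on $h$. But (1.7) with $\mu=0$ allows $u=2$ as soon as $e^{h\epsilon}\geqslant2$. For small $\epsilon$ no feasible function can then satisfy (1.9).

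## 6. PROOF OF THEOREM 3

Let

$$\sigma=\frac{\epsilon}{20H},\qquad \mu=\frac\epsilon4e^{-H},\qquad r=1+\Big\lceil\frac{\kappa+\log(1/\mu)}{\sigma}\Big\rceil,\qquad q=\Big\lceil\frac{(2+LT)(r+1)}{\sigma}\Big\rceil .$$

Then $q$ has the stated order. With $\Delta=T/q$ and $\lambda=1-r/q$,

$$L(r+1)\Delta\leqslant\sigma,\qquad \lambda\geqslant1-\frac\sigma2\geqslant e^{-\sigma},\qquad e^{\kappa-\sigma(r-1)}\leqslant\mu. \tag{6.1}$$

Divide $[0,T]$ into $q$ intervals of length $\Delta$, and let $\hat t$ be the left end of the interval containing $t$. Put $\hat B(t)=B(\hat t)$, $\hat\gamma(t)=\gamma(\hat t)$ and $\hat\alpha(t)=\alpha(\hat t)$. Put $\hat K(t,s)=K(\hat t,\hat s)$ if $s<\hat t$, and $\hat K(t,s)=0$ otherwise. Let $\hat{\mathcal K}$ and $\hat J$ be formed from these data.

LEMMA 6.1. *For every feasible $z^*$ there is a bounded measurable $y\geqslant0$ such that*

$$\hat By\leqslant e^{4\sigma}(\hat\gamma+\mu c_1+\hat{\mathcal K}y) \tag{6.2}$$

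*and $\hat J(y)\geqslant e^{-2\sigma}J(z^*)$.*

PROOF OF LEMMA. The function $y$ will be an average of delayed copies of $z^*$. Averaging over delays is used for flows over time in [17]. Here each copy is supplied by the one before it, and the weights increase geometrically.

By (1.5), (1.6) and Gronwall's lemma,

$$\max_jz_j^*(t)\leqslant\frac{c_1}{\delta}e^{ct/\delta}. \tag{6.3}$$

Extend $z^*$ by zero outside $[0,T]$ and let

$$z^{(l)}(t)=z^*\Big(\frac{t-l\Delta}{\lambda}\Big),\qquad 0\leqslant l\leqslant r.$$

If $t=l\Delta+\lambda t_0$ with $0\leqslant t_0\leqslant T$, then $0\leqslant t\leqslant T$ and $|t-t_0|\leqslant r\Delta$. Hence $|\hat t-t_0|\leqslant(r+1)\Delta$. By (1.10) and (6.1) the data at $\hat t$ and at $t_0$ agree within a factor $e^\sigma$. Therefore

$$\hat J(z^{(l)})\geqslant\lambda e^{-\sigma}J(z^*)\geqslant e^{-2\sigma}J(z^*), \tag{6.4}$$

and

$$\hat B(t)z^{(l)}(t)\leqslant e^{\sigma}\Big(\gamma(t_0)+\int_0^{t_0}K(t_0,s_0)z^*(s_0)\,ds_0\Big).$$

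For $l\geqslant1$ substitute $s=(l-1)\Delta+\lambda s_0$ in the integral. Then $z^*(s_0)=z^{(l-1)}(s)$ and $0\leqslant s\leqslant t-\Delta\leqslant\hat t$. Also $|\hat s-s_0|\leqslant(r+1)\Delta$. Using (1.10) and (6.1) again,

$$\hat Bz^{(l)}\leqslant e^{3\sigma}\big(\hat\gamma+\hat{\mathcal K}z^{(l-1)}\big),\qquad 1\leqslant l\leqslant r. \tag{6.5}$$

For $t$ not of the form considered, the left side of (6.5) is zero. Thus (6.5) holds on all of $[0,T]$.

Let $\omega_1,\dots,\omega_r$ be proportional to $e^{\sigma},\dots,e^{r\sigma}$ and have sum 1. Put $y=\sum\omega_lz^{(l)}$. Then

$$\sum_{l=1}^r\omega_lz^{(l-1)}\leqslant\omega_1z^{(0)}+e^\sigma y,\qquad \omega_1\leqslant e^{-\sigma(r-1)}.$$

By (6.3), $\hat{\mathcal K}z^{(0)}\leqslant c_1e^\kappa$, and so $\omega_1\hat{\mathcal K}z^{(0)}\leqslant\mu c_1$ by (6.1). Averaging (6.5) and (6.4) with the weights $\omega_l$ proves the lemma.

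By the remark after Theorem 2, the problem of maximizing $\hat J$ subject to (6.2) is equivalent to a triangular finite problem. For it $N=O(N_0q^2)$. Apply Theorem 1 with tolerance $\sigma$, which takes the number of operations stated in Theorem 3. By Lemma 6.1 the result is a step function $z\geqslant0$ with

$$\hat Bz\leqslant e^{5\sigma}(\hat\gamma+\mu c_1+\hat{\mathcal K}z),\qquad \hat J(z)\geqslant e^{-2\sigma}V.$$

By (1.10), $B\leqslant e^\sigma\hat B$, $\hat\gamma\leqslant e^\sigma\gamma$, $\hat K\leqslant e^\sigma K$ and $\hat\alpha\leqslant e^\sigma\alpha$. Hence

$$Bz\leqslant e^{7\sigma}(\gamma+\mu c_1+\mathcal Kz),\qquad J(z)\geqslant e^{-3\sigma}V.$$

Theorem 2, with $7\sigma$ in place of $\epsilon$, now gives a feasible $\tilde z$.

Suppose that $V\geqslant e^{-H}M$, and let $u=J(z)/M-\mu$. Since $H\geqslant2$,

$$u\geqslant\Big(1-3\sigma-\frac\epsilon4\Big)\frac VM\geqslant\Big(1-\frac\epsilon3\Big)\frac VM\geqslant e^{-H-1},$$

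and $7\sigma(H+1)\leqslant2\epsilon/3$. Therefore (1.9) gives

$$J(\tilde z)\geqslant Mu^{1+7\sigma}\geqslant Mu\,e^{-7\sigma(H+1)}\geqslant\Big(1-\frac\epsilon3\Big)\Big(1-\frac{2\epsilon}3\Big)V\geqslant(1-\epsilon)V .$$

This is (1.11), and Theorem 3 is proved.
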